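# Isoperimetry Does Not Suffice for Lipschitz Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many generative models produce a sample by applying a Lipschitz map to Gaussian noise. Every strongly log-concave distribution can be generated in this way, and every distribution so generated satisfies a Gaussian isoperimetric inequality. For sampling algorithms, isoperimetry and smoothness can replace log-concavity. We show that they cannot do so for Lipschitz generators. We construct a log-smooth distribution on $\mathbb R^d$, with log-Sobolev condition number $O(d^3)$, for which every generator has Lipschitz constant $e^{\Omega(d)}$. The bound allows any latent dimension, does not assume invertibility, and tolerates a Rényi error proportional to $d$. With condition number only $O(\log^3 d)$, constant Wasserstein error still requires Lipschitz constant $\Omega(\sqrt{d\log d})$, and total variation error $0.99$ requires $\Omega(d^{1/4})$. For these targets, the exponential bound has the right order in the exponent, and the Wasserstein bound is tight up to $\sqrt{\log d}$. The proofs rest on a dimension-free inequality for the mass that a generator must place where three regions meet.

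## 1 Introduction

Generative adversarial networks, normalizing flows and diffusion models represent a distribution as the law of $F(Z)$, where $Z$ is Gaussian. The Lipschitz constant of $F$ measures the stability of the model, and it enters statistical guarantees for learning it [24]. A basic question of expressivity is therefore which distributions have a generator with a moderate Lipschitz constant.

Strong log-concavity is sufficient, by Caffarelli's contraction theorem [4]. Isoperimetry is necessary, since the law of $F(Z)$ inherits the Gaussian isoperimetric and log-Sobolev inequalities. This necessary condition explains why Lipschitz generators fail on separated modes [23, 25].

There are reasons to expect that it is also sufficient for smooth targets. This is true on the real line. In every dimension, Langevin algorithms sample from a smooth log-Sobolev target at a cost polynomial in the dimension and the condition number [5, 26]. Lee, Pabbaraju, Sevekari and Risteski [17] asked whether well-behaved distributions have well-conditioned flows, and answered positively under strong log-concavity. Smooth log-Sobolev targets are the natural next class. To our knowledge, the following questions about them were open even for arbitrary, non-invertible generators.

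1. **Exact representation.** Does every such target have a generator whose Lipschitz constant is polynomial in the dimension and in its smoothness and log-Sobolev constants?
2. **Approximate representation.** If a constant error is allowed, can the dependence on the dimension be removed, or made polylogarithmic?

### 1.1 Our contributions

We answer both questions negatively.

First, we show that the one-dimensional equivalence between isoperimetry and Lipschitz generation already fails in the plane (Proposition 3.1).

Second, we prove a quantitative necessary condition that goes beyond isoperimetry (Theorem 3.2). Suppose a generator spreads its mass over many regions, no three of which meet. Then it must put mass near the complement of their union. The bound depends on neither the latent nor the output dimension.

Third, we construct smooth log-Sobolev targets that violate this condition (Theorem 4.2 and Corollary 4.3). With condition number $O(d^3)$ they require an exponential Lipschitz constant. With polylogarithmic condition number they require a polynomial one, even at constant accuracy. Proposition 4.4 gives a nearly matching generator.

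Fourth, we extend the lower bounds to continuous flows and to diffusions with Lipschitz drifts (Proposition 5.1).

### 1.2 Related literature

**Lipschitz transport from the Gaussian.** The heat-flow map of Kim and Milman [15] extends Caffarelli's theorem to Gaussian convolutions of bounded measures [19] and to log-Lipschitz perturbations [3, 8]. Gwóźdź [12] recently treated the Brenier map for such perturbations. These bounds are exponential in the size of the perturbation. One-dimensional examples show that this is necessary, but their isoperimetric constants are themselves exponentially bad. Our targets need an exponential Lipschitz constant although their isoperimetric constants are polynomial.

**Lower bounds for generators and flows.** The closest lower bounds [14, 18, 23, 25] control the mass between separated modes, and so apply to targets with bottlenecks. The results of [7, 27] concern invertible models. E. Milman's spectral comparison [20] gives further necessary conditions, which weaken as the latent dimension grows. We know of no earlier lower bound that holds for all generators and is superpolynomial in the condition number.

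**Waists and topological expansion.** Theorem 3.2 is related to Gromov's waist inequality [10]. The idea that topological expansion is a stronger property than ordinary expansion is central to [11]. Our proof combines Lebesgue's covering theorem [13] with a two-parameter version of the Gaussian rotation of Maurey and Pisier [22].

### 1.3 Roadmap

Section 2 gives definitions and standard facts. Section 3 presents the obstructions, and Section 4 applies them to smooth targets. Section 5 treats flows and diffusions, and Section 6 concludes. Proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\gamma_D$ for the standard Gaussian law on $\mathbb R^D$, and $A^r=\{y:\operatorname{dist}(y,A)\le r\}$. The letters $c,C$ denote positive absolute constants whose values may change.

## 2 Preliminaries on generators and isoperimetry

**Generators.** Let $\mathcal G_L(\mathbb R^d)$ consist of all laws $F_\#\gamma_D$, where $D$ is arbitrary and $F:\mathbb R^D\to\mathbb R^d$ is $L$-Lipschitz, together with their weak limits. These classes increase with $L$ and are preserved by taking coordinate marginals.

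We measure error by total variation $\mathrm{TV}\in[0,1]$, Wasserstein distance $W_2$, relative entropy $\mathrm{KL}$, and the Rényi divergence $\mathrm R_2(q\|\mu)=\log\int(dq/d\mu)^2\,d\mu$.

**Smooth log-Sobolev targets.** Let $C_{\rm LS}(\mu)$ be the least constant such that
$$
\operatorname{Ent}_\mu(f^2)\le 2C_{\rm LS}(\mu)\int|\nabla f|^2\,d\mu
$$
for all bounded smooth $f$ with bounded gradient. A density $e^{-U}$ is *$\beta$-smooth* if $\|\nabla^2U\|_{\rm op}\le\beta$ everywhere. Its *condition number* is $\kappa=\beta\,C_{\rm LS}$.

We use the following standard facts [1]. The log-Sobolev constant of a product is the largest constant of its factors, and that of a convolution is at most their sum. Every $q\in\mathcal G_L$ has $C_{\rm LS}(q)\le L^2$. Finally, for all laws $\rho$ and $\mu$ [9, 21],
$$
W_2^2(\rho,\mu)\le 2C_{\rm LS}(\mu)\,\mathrm{KL}(\rho\|\mu).\tag{2.1}
$$

**Gaussian isoperimetry.** Let $\Phi$ be the standard normal distribution function and let $\mathsf I=\Phi'\circ\Phi^{-1}$. A law $\mu$ has *isoperimetric scale* at most $\ell$ if, for every closed set $A$,
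$$
\liminf_{t\downarrow0}\frac{\mu(A^t)-\mu(A)}{t}\ge\frac{\mathsf I(\mu(A))}{\ell}.
$$
An $L$-Lipschitz image of a standard Gaussian has scale at most $L$. On $\mathbb R$ the converse holds, through the monotone transport map. A smooth log-Sobolev target has scale at most $C\sqrt{C_{\rm LS}(1+\kappa)}$ [2, 16]. Thus both questions of Section 1 have positive answers when $d=1$.

## 3 Obstructions beyond isoperimetry

### 3.1 A planar example

Divide $[0,1]^2$ into $m^2$ square cells. From each cell remove the concentric open square of half its side length. Let $\lambda_m$ be the uniform law on the remaining set $\Omega_m$.

**Proposition 3.1 (Failure in the plane).** *The laws $\lambda_m$ have isoperimetric scale at most $C$, uniformly in $m$. For every $D$, a Lipschitz map with $F_\#\gamma_D=\lambda_m$ satisfies $\operatorname{Lip}(F)\ge cm$.*

The proof is in Appendix A.1. The perforated square is well connected because it has many cycles. A generator cannot use these cycles, since its domain is simply connected.

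### 3.2 A triple-junction inequality

The planar argument needs exact generation and holes of zero mass. The next result needs neither.

**Theorem 3.2 (Triple-junction inequality).** *There is an absolute constant $c_0>0$ with the following property. Let $A_0,A_1,\dots,A_N$ be closed sets covering $\mathbb R^k$, such that no point belongs to three of $A_1,\dots,A_N$. For every $q\in\mathcal G_L(\mathbb R^k)$ and $0<r\le L$,*
$$
q(A_0^r)+\sum_{i=1}^N q(A_i^r)^2\ \ge\ c_0\,\frac{r^2}{L^2}.\tag{3.1}
$$

The proof is in Appendix A.2. We place a random square in latent space, so that each of its points is Gaussian and its opposite sides are independent. If the image of the square avoids $A_0$, Lebesgue's covering theorem forces two opposite sides to visit the same set $A_i$. When all these sets have small mass, independence makes such a coincidence unlikely.

## 4 Accuracy–Lipschitz trade-off for smooth targets

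**The targets.** Fix a sufficiently large absolute constant $k_0$, and let $k_0\le k\le d$. Set
$$
N=\lfloor e^{k/400}\rfloor,\qquad R=100\sqrt k,\qquad n=\lfloor d/k\rfloor .
$$
Choose unit vectors $v_1,\dots,v_N\in\mathbb R^k$ with $|\langle v_i,v_j\rangle|\le1/10$ for $i\ne j$. Such vectors exist: by Hoeffding's inequality, independent uniform vectors in $\{\pm k^{-1/2}\}^k$ fail this condition with probability at most $N(N-1)e^{-k/200}<1$.

Let $(I,J)$ be a uniform pair of distinct indices, let $\tau$ be uniform on $[0,1]$, and let $G\sim\gamma_k$, all independent. Define
$$
Y=R\big((1-\tau)v_I+\tau v_J\big),\qquad
\nu=\operatorname{Law}(Y+G),\qquad
\mu_{d,k}=\nu^{\otimes n}\otimes\gamma_{d-nk}.
$$
Thus $\nu$ is the mixup distribution [28] of $N$ nearly orthogonal points, with Gaussian noise added.

**Lemma 4.1 (Smoothness and isoperimetry).** *The law $\mu_{d,k}$ has a positive smooth density $e^{-U}$, and*
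$$
-Ck\,I_d\preceq\nabla^2U\preceq I_d,\qquad C_{\rm LS}(\mu_{d,k})\le Ck^2 .
$$
*In particular, its condition number is at most $Ck^3$.*

The proof is in Appendix B.1. We now state the main result.

**Theorem 4.2 (Lower bound for all Lipschitz generators).** *Let $k_0\le k\le d$, let $\mu=\mu_{d,k}$, and suppose $k\le L\le e^{k/2000}$. Every $q\in\mathcal G_L(\mathbb R^d)$ satisfies*
$$
\mathrm R_2(q\|\mu)\ge\frac{k}{2000},\tag{4.1}
$$
$$
\min\big\{W_2^2(q,\mu),\ \mathrm{KL}(q\|\mu)\big\}\ge\frac{c\,dk}{L^2},\tag{4.2}
$$
$$
\mathrm{KL}(\mu\|q)\ge\frac{c\,dk}{L^4},\qquad
\mathrm{TV}(q,\mu)\ge1-\exp\Big(-\frac{c\,dk}{L^4}\Big).\tag{4.3}
$$

The proof is in Appendix B.2. Two choices of $k$ answer the two questions of the introduction.

**Corollary 4.3 (Isoperimetry does not suffice).** *The following hold for all sufficiently large $d$.*

*(i) The target $\mu=\mu_{d,d}$ has condition number $O(d^3)$. If $q\in\mathcal G_L$ and $\mathrm R_2(q\|\mu)<d/2000$, then $L>e^{d/2000}$. In particular, this holds if $q=\mu$.*

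*(ii) For $k=\lceil2000\log d\rceil$, the target $\mu=\mu_{d,k}$ has $\beta=O(\log d)$ and $C_{\rm LS}=O(\log^2d)$. Every $q\in\mathcal G_L$ satisfies*
$$
\begin{aligned}
W_2(q,\mu)\le1\ \text{ or }\ \mathrm{KL}(q\|\mu)\le1&\quad\Longrightarrow\quad L\ge c\,(d\log d)^{1/2},\\
\mathrm{TV}(q,\mu)\le0.99\ \text{ or }\ \mathrm{KL}(\mu\|q)\le1&\quad\Longrightarrow\quad L\ge c\,(d\log d)^{1/4}.
\end{aligned}
$$

The proof is in Appendix B.3. The Wasserstein bound in (4.2) is attained up to a factor of order $k$.

**Proposition 4.4 (Nearly matching generator).** *For $Ck\le L\le e^{k/2000}$, there is $q\in\mathcal G_L(\mathbb R^d)$ with*
$$
W_2^2(q,\mu_{d,k})\le\frac{C\,dk^2}{L^2},\qquad \mathrm{TV}(q,\mu_{d,k})\le\frac{C\,dk}{L^2}.
$$

The construction is in Appendix B.4.

**Remark 4.5.**

(i) **Sharpness of the exponential bound.** Mikulincer and Shenfeld [19] show that the convolution of $\gamma_k$ with a law whose support has diameter $\Delta$ is an $e^{C\Delta^2}$-Lipschitz image of $\gamma_k$. Applying this to each block, the optimal constant for generating $\mu_{d,k}$ exactly is $e^{\Theta(k)}$. Their exponential dependence therefore remains necessary under polynomial smoothness and log-Sobolev bounds.

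(ii) **Comparison with isoperimetric bounds.** The isoperimetric scale of $\mu_{d,k}$ is $O(k^{5/2})$. For exact generation, the Gaussian isoperimetric inequality alone cannot give a lower bound of larger order.

(iii) **Flows and padding.** Only the forward Lipschitz constant is used. The bounds therefore apply to Brenier maps, heat-flow maps and coupling networks of any depth. They also hold when the target is padded with auxiliary variables, because taking a marginal increases none of the errors considered.

## 5 Continuous flows and diffusions

Consider the model
$$
dX_t=b(t,X_t)\,dt+\sigma(t)\,dB_t,\qquad X_0\sim\gamma_d,\qquad 0\le t\le T,
$$
where the Brownian motion $B$ is independent of $X_0$. Assume that $b$ is measurable, $b(\cdot,0)$ is integrable, and $\sigma$ is deterministic. The case $\sigma=0$ covers continuous normalizing flows and flow matching.

**Proposition 5.1 (Terminal laws are generated laws).** *If*
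$$
\Lambda=\int_0^T\operatorname{Lip}(b(t,\cdot))\,dt<\infty,\qquad s^2=\int_0^T\|\sigma(t)\|_{\rm op}^2\,dt<\infty,
$$
*then $\operatorname{Law}(X_T)\in\mathcal G_L(\mathbb R^d)$ with $L=e^\Lambda\sqrt{1+s^2}$.*

This is a standard consequence of Grönwall's inequality, and we include the proof in Appendix C. By Corollary 4.3(i), any such model whose terminal law $q$ satisfies $\mathrm R_2(q\|\mu_{d,d})<d/2000$ has
$$
\Lambda+\tfrac12\log(1+s^2)>d/2000,
$$
whatever its interpolation path or noise schedule.

## 6 Conclusion

Smoothness and isoperimetry guarantee efficient sampling, but they do not guarantee a stable generator. The Lipschitz constant can be as large as $\exp(c\kappa^{1/3})$ for exact generation. At constant accuracy it can be polynomial in the dimension, even when $\kappa$ is polylogarithmic.

Two quantitative questions remain. Our condition numbers grow with $d$, so we do not exclude a dimension-free bound with exponential dependence on $\kappa$. Also, for the target of Corollary 4.3(ii), we locate the total variation threshold only between $d^{1/4}$ and $d^{1/2}$, up to logarithms.

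## References

[1] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[2] D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

[3] G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.

[4] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[5] S. Chewi, M. Erdogdu, M. Li, R. Shen, M. Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.

[6] D. Cioranescu, J. Saint Jean Paulin. Homogenization in open sets with holes. *J. Math. Anal. Appl.*, 1979.

[7] R. Cornish, A. Caterini, G. Deligiannidis, A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.

[8] M. Fathi, D. Mikulincer, Y. Shenfeld. Transportation onto log-Lipschitz perturbations. arXiv:2305.03786.

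[9] N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.*, 2009.

[10] M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.

[11] M. Gromov. Singularities, expanders and topology of maps. Part 2. *GAFA*, 2010.

[12] M. Gwóźdź. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052.

[13] W. Hurewicz, H. Wallman. *Dimension Theory.* Princeton University Press, 1941.

[14] T. Issenhuth, U. Tanielian, J. Mary, D. Picard. Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023.

[15] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

[16] M. Ledoux. Spectral gap, logarithmic Sobolev constant, and geometric bounds. *Surveys in Differential Geometry*, 2004.

[17] H. Lee, C. Pabbaraju, A. Sevekari, A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951.

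[18] L. Mazza, M. Datres, A. Rodriguez, S. Bodenstedt, G. Kutyniok, S. Speidel. Understanding multimodality in generative behavioral cloning. arXiv:2605.22493.

[19] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382.

[20] E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory*, 2018.

[21] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[23] A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

[24] N. Schreuder, V.-E. Brunel, A. Dalalyan. Statistical guarantees for generative models without domination. *ALT*, 2021.

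[25] U. Tanielian, T. Issenhuth, E. Dohmatob, J. Mary. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.

[26] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[27] A. Verine, B. Negrevergne, Y. Chevaleyre, F. Rossi. On the expressivity of bi-Lipschitz normalizing flows. *ACML*, 2022.

[28] H. Zhang, M. Cisse, Y. Dauphin, D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

## Appendix A. Proofs for Section 3

### A.1 Proof of Proposition 3.1

**Step 1: isoperimetry.** We use the extension argument for perforated domains from [6]. Call the part of $\Omega_m$ inside one cell a *frame*, and let $f$ be Lipschitz.

A frame is a connected Lipschitz domain. Subtract the mean of $f$ on it, apply a Sobolev extension operator, and add the mean back. By the $L^1$ Poincaré inequality, this extends $f$ across the hole to a function $\tilde f$ with
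$$
\int_{\rm cell}|\nabla\tilde f|\le C\int_{\rm frame}|\nabla f|.
$$
The inequality is invariant under scaling, so $C$ does not depend on $m$.

The extensions equal $f$ near the cell boundaries, so together they form a function in $W^{1,1}((0,1)^2)$. The Sobolev–Poincaré inequality on the square gives
$$
\sqrt{\operatorname{Var}_{\lambda_m}(f)}\le C\int|\nabla f|\,d\lambda_m .
$$
For a closed set $A$ with $\lambda_m(A)=a$, take $f=(1-\operatorname{dist}(\cdot,A)/t)_+$ and let $t\downarrow0$. We obtain
$$
\liminf_{t\downarrow0}\frac{\lambda_m(A^t)-a}{t}\ge c\sqrt{a(1-a)}\ge c\,\mathsf I(a).
$$

**Step 2: lifting to a tree.** Suppose $F$ is $L$-Lipschitz and $F_\#\gamma_D=\lambda_m$. Since $\Omega_m$ is closed and $\gamma_D$ has full support, $F$ takes all its values in $\Omega_m$.

Let $H$ be the grid formed by the cell boundaries. Let $P:\Omega_m\to H$ be radial projection from the center of each cell. Extending $P$ to each hole as dilation by two shows that it is $C$-Lipschitz. It spreads the mass $m^{-2}$ of a frame uniformly over a boundary of length $4/m$. Each edge borders at most two cells, so $P_\#\lambda_m$ has density at most $1/(2m)$ with respect to length.

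The universal cover $\mathbb T$ of $H$ is a metric tree of degree at most four. Since $\mathbb R^D$ is simply connected, $P\circ F$ lifts to a map $\tilde F:\mathbb R^D\to\mathbb T$. Lifting preserves lengths of curves, so $\tilde F$ is $CL$-Lipschitz. The law $\tilde q=\tilde F_\#\gamma_D$ projects to $P_\#\lambda_m$ and hence has no atoms.

**Step 3: cutting at a median.** Choose $o\in\mathbb T$ minimizing $\int d_{\mathbb T}(o,y)\,\tilde q(dy)$. Every component of $\mathbb T\setminus\{o\}$ has mass at most $1/2$, since otherwise moving $o$ into it would decrease the integral. There are at most four components, so one of them, $\mathbb T_+$, has mass in $[1/4,1/2]$.

Put $A=\tilde F^{-1}(\mathbb T_+\cup\{o\})$. Gaussian isoperimetry gives $\gamma_D(A^t\setminus A)\ge ct$ for small $t$. On the other hand, $\tilde F$ maps $A^t\setminus A$ into the ball of radius $CLt$ about $o$. For small $t$, the projection of this ball has length at most $4CLt$. Therefore $ct\le 2CLt/m$, which gives $L\ge cm$. ∎

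### A.2 Proof of Theorem 3.2

All sets in (3.1) are closed, so the inequality passes to weak limits by the portmanteau theorem. We may thus assume $q=F_\#\gamma_D$ with $F$ an $L$-Lipschitz map. Write $M=L/r\ge1$.

**Step 1: a Gaussian square.** Let $Z_1,\dots,Z_4$ be independent with law $\gamma_D$. For $(s,t)\in Q=[0,\pi/2]^2$, set
$$
Z(s,t)=\cos s\cos t\,Z_1+\sin s\cos t\,Z_2+\cos s\sin t\,Z_3+\sin s\sin t\,Z_4 .
$$
The coefficient vector and its two partial derivatives are orthonormal in $\mathbb R^4$. Hence, at each fixed $(s,t)$, the vectors $Z$, $\partial_sZ$ and $\partial_tZ$ are independent standard Gaussians.

The side $s=0$ depends on $(Z_1,Z_3)$, and the side $s=\pi/2$ depends on $(Z_2,Z_4)$. These sides are therefore independent. The same holds for the other pair of opposite sides.

We say that a subset of $Q$ *hits* $E\subset\mathbb R^k$ if its image under $F\circ Z$ meets $E$.

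**Step 2: hitting probabilities.** We claim that, for every closed set $E$ and every side $S$ of $Q$,
$$
\mathbb P(S\text{ hits }E)\le3M\,q(E^r),\qquad
\mathbb P(Q\text{ hits }E)\le CM^2q(E^r).\tag{A.1}
$$
Assume $E$ is nonempty, and define
$$
g(z)=\Big(1-\frac{\operatorname{dist}(F(z),E)}{r}\Big)_+,\qquad u(s,t)=g(Z(s,t)).
$$
The function $g$ is $M$-Lipschitz and vanishes outside $F^{-1}(E^r)$. A Lipschitz function has zero gradient almost everywhere on its zero set. Thus, almost everywhere,
$$
0\le g\le\mathbf 1_{\{F\in E^r\}},\qquad|\nabla g|\le M\,\mathbf 1_{\{F\in E^r\}}.
$$

The function $u$ is Lipschitz on $Q$. At each fixed $(s,t)$, the chain rule holds almost surely by Rademacher's theorem. Conditionally on $Z(s,t)$, the two partial derivatives of $u$ are independent centered Gaussians with variance $|\nabla g(Z(s,t))|^2$. Consequently,
$$
\mathbb E u^4\le\mathbb Eu\le q(E^r),\qquad
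\mathbb E|\partial_su|,\ \mathbb E|\partial_tu|\le Mq(E^r),\qquad
\mathbb E|\nabla u|^4\le8M^4q(E^r).
$$

If $S$ hits $E$, then $u$ attains the value one on $S$. Its value at a fixed endpoint, plus its total variation along $S$, is then at least one. This sum has expectation at most $(1+\pi M/2)q(E^r)\le3Mq(E^r)$. This proves the first bound in (A.1).

For the second bound, rescale the embedding $W^{1,4}\subset L^\infty$ on the unit square. On a square $Q'$ of side $1/M$ it gives
$$
\sup_{Q'}u^4\le C\Big(M^2\int_{Q'}u^4+M^{-2}\int_{Q'}|\nabla u|^4\Big).
$$
Every point of $Q$ lies in such a subsquare of $Q$. Hence
$$
\mathbf 1_{\{Q\text{ hits }E\}}\le C\Big(M^2\int_Qu^4+M^{-2}\int_Q|\nabla u|^4\Big).
$$
Taking expectations proves (A.1).

**Step 3: the covering argument.** We use Lebesgue's covering theorem [13]: if finitely many closed sets cover a square and none meets two opposite sides, then some point lies in three of them.

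If $Q$ does not hit $A_0$, the preimages of $A_1,\dots,A_N$ under $F\circ Z$ form a closed cover of $Q$ with no triple point. Two opposite sides must then hit the same $A_i$. A union bound, the independence of opposite sides, and (A.1) give
$$
1\le CM^2q(A_0^r)+2\sum_{i=1}^N\big(3M\,q(A_i^r)\big)^2 .
$$
This is (3.1). ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

It suffices to treat one block $\nu$.

**Step 1: smoothness.** Differentiating the Gaussian convolution gives
$$
-\nabla^2\log\nu(y)=I_k-\operatorname{Cov}(Y\mid Y+G=y).
$$
Since $|Y|\le R$, the covariance lies between $0$ and $R^2I_k$. This proves the Hessian bounds.

**Step 2: a variance bound.** Fix a test function $f$. For an ordered pair $e=(i,j)$ of distinct indices, put
$$
h_e(t)=f\big(R((1-t)v_i+tv_j)\big).
$$
Averaging uniformly over $e$, define
$$
\mathcal E=\mathbb E_e\int_0^1h_e'(t)^2\,dt\le4R^2\,\mathbb E|\nabla f(Y)|^2 .
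$$
By Cauchy–Schwarz, $\mathbb E(f(Y)-f(Rv_I))^2\le\mathcal E$, and
$$
\operatorname{Var}f(Rv_I)\le\tfrac12\mathbb E\big(f(Rv_I)-f(Rv_J)\big)^2\le\tfrac12\mathcal E .
$$
It follows that $\operatorname{Var}f(Y)\le2\mathcal E+\mathcal E=3\mathcal E$.

**Step 3: entropy.** Let $a_e=(\int_0^1h_e^2)^{1/2}$. The chain rule for entropy gives
$$
\operatorname{Ent}(f(Y)^2)=\mathbb E_e\operatorname{Ent}_{[0,1]}(h_e^2)+\operatorname{Ent}_e(a_e^2).
$$
The uniform law on $[0,1]$ is the image of $\gamma_1$ under the $1$-Lipschitz map $\Phi$. The first term is therefore at most $2\mathcal E$.

For the second term, Rothaus's lemma [1, Lemma 5.1.4] states that
$$
\operatorname{Ent}(a^2)\le\operatorname{Ent}\big((a-\mathbb Ea)^2\big)+2\operatorname{Var}(a).
$$
On a uniform space with at most $N^2$ points, every function $b$ satisfies $\operatorname{Ent}(b^2)\le2\log N\,\mathbb Eb^2$. Also, $\mathbb Ea^2=\mathbb Ef(Y)^2$ and $\mathbb Ea\ge|\mathbb Ef(Y)|$, so $\operatorname{Var}(a)\le\operatorname{Var}f(Y)$. Thus
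$$
\operatorname{Ent}(f(Y)^2)\le2\mathcal E+3(2+2\log N)\mathcal E\le Ck^2\,\mathbb E|\nabla f(Y)|^2 .
$$
Convolution with $\gamma_k$ adds at most one to the log-Sobolev constant. ∎

### B.2 Proof of Theorem 4.2

We first find, for any generated law on one block, a set to which it gives too much mass.

**Lemma B.1 (An overweighted set).** *There is an absolute constant $c_1>0$ such that the following holds. For every $L\ge k$ and $p\in\mathcal G_L(\mathbb R^k)$, there is a closed set $E$ with*
$$
p(E)\ge\frac{c_1k}{L^2},\qquad \nu\big(E^{2\sqrt k}\big)\le5e^{-k/400}.
$$

*Proof.* Set $r=R/25=4\sqrt k$, which is at most $L$. Define
$$
\Gamma_i=\big\{R((1-t)v_i+tv_j):j\ne i,\ 0\le t\le\tfrac12\big\},\qquad\Gamma=\bigcup_i\Gamma_i .
$$
The variable $Y$ takes its values in $\Gamma$.

If $x\in\Gamma_i^{4r}$, then $\langle x,v_i\rangle\ge0.45R-4r=0.29R$. If $x$ is within $4r$ of the segment $[Rv_a,Rv_b]$ and $i\notin\{a,b\}$, then $\langle x,v_i\rangle\le0.1R+4r=0.26R$. Therefore
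$$
x\in\Gamma_i^{4r}\cap[Rv_a,Rv_b]^{4r}\quad\Longrightarrow\quad i\in\{a,b\}.\tag{B.1}
$$
In particular, no point belongs to three of the sets $\Gamma_i^{4r}$.

Apply Theorem 3.2 to
$$
A_0=\{x:\operatorname{dist}(x,\Gamma)\ge2r\},\qquad A_i=\Gamma_i^{2r}\quad(1\le i\le N).
$$
Since $\sum_{i\ge1}p(A_i^r)\le2$, we obtain
$$
p(A_0^r)+2\max_{i\ge1}p(A_i^r)\ge\frac{16c_0k}{L^2}.
$$
Hence some set $E=A_i^r$, with $0\le i\le N$, has $p(E)\ge c_1k/L^2$, where $c_1=16c_0/3$.

It remains to bound $\nu(E^{r/2})$. Gaussian concentration gives $\mathbb P(|G|\ge r/2)\le e^{-k/2}$. On the event $|G|<r/2$, there are two cases.

- If $i=0$, every point of $E^{r/2}$ is at distance at least $r/2$ from $\Gamma$. Thus $Y+G\notin E^{r/2}$.
- If $i\ge1$, the event $Y+G\in E^{r/2}$ forces $Y\in\Gamma_i^{4r}$. By (B.1), this requires $i\in\{I,J\}$, which has probability $2/N$.

In either case, $\nu(E^{r/2})\le2/N+e^{-k/2}\le5e^{-k/400}$. ∎

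Now let $q_1,\dots,q_n$ be the marginals of $q$ on the $n$ blocks. Each belongs to $\mathcal G_L(\mathbb R^k)$. Let $E_j$ be the set given by Lemma B.1 for $q_j$, and write
$$
a_j=q_j(E_j),\qquad b=5e^{-k/400}.
$$
Take $k_0$ large enough that $c_1k_0\ge5$. Since $L^2\le e^{k/1000}$,
$$
a_j\ge\frac{c_1k}{L^2},\qquad\frac{a_j}{b}\ge e^{3k/2000},\qquad\frac{a_j^2}{b}\ge e^{k/2000}.\tag{B.2}
$$

**Step 1: Rényi divergence.** The event that the first block lies in $E_1$ has mass $a_1$ under $q$ and at most $b$ under $\mu$. Cauchy–Schwarz gives $e^{\mathrm R_2(q\|\mu)}\ge a_1^2/b$. Now (B.2) proves (4.1).

**Step 2: Wasserstein distance.** In any coupling of $q_j$ and $\nu$, the two points are more than $2\sqrt k$ apart with probability at least $a_j-b\ge a_j/2$. Squared distances add across blocks, and $n\ge d/(2k)$. Hence
$$
W_2^2(q,\mu)\ge\sum_{j=1}^nW_2^2(q_j,\nu)\ge2k\sum_{j=1}^na_j\ge\frac{c_1dk}{L^2}.\tag{B.3}
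$$

**Step 3: relative entropy.** Apply Jensen's inequality on $E_j$ to the nonnegative convex function $x\log x-x+1$. This gives
$$
\mathrm{KL}(q_j\|\nu)\ge a_j\Big(\log\frac{a_j}{b}-1\Big)\ge ck\,a_j .
$$
Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Summing over $j$ completes the proof of (4.2).

For the other direction, apply (2.1) with reference law $q$. Since $C_{\rm LS}(q)\le L^2$, the bound (B.3) gives
$$
\mathrm{KL}(\mu\|q)\ge\frac{W_2^2(q,\mu)}{2L^2}\ge\frac{c\,dk}{L^4}.
$$

**Step 4: total variation.** Let $\omega=1-\mathrm{TV}(q,\mu)$. There is nothing to prove if $\omega=0$. Otherwise, let $\rho=(q\wedge\mu)/\omega$ be the normalized common part of the two laws. Both $\mathrm{KL}(\rho\|q)$ and $\mathrm{KL}(\rho\|\mu)$ are at most $\log(1/\omega)$. By (2.1), Lemma 4.1 and $L\ge k$,
$$
W_2(q,\mu)\le W_2(q,\rho)+W_2(\rho,\mu)\le CL\sqrt{\log(1/\omega)} .
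$$
Comparing with (B.3) yields $\log(1/\omega)\ge c\,dk/L^4$. This proves (4.3). ∎

### B.3 Proof of Corollary 4.3

The regularity claims follow from Lemma 4.1.

For (i), if $L\le e^{d/2000}$, then $q\in\mathcal G_{e^{d/2000}}$. This contradicts (4.1) with $k=d$.

For (ii), we may assume $L\le d$. Set $L'=\max\{L,k\}$, so that $k\le L'\le d\le e^{k/2000}$. Under the respective accuracy assumptions, Theorem 4.2 gives $L'\ge c(dk)^{1/2}$ or $L'\ge c(dk)^{1/4}$. Both quantities exceed $k$ for large $d$, so $L'=L$. ∎

### B.4 Proof of Proposition 4.4

**Step 1: an exact sampler.** For $x\in\mathbb R^N$, let $x_{(3)}$ be its third largest coordinate. For $0\le\eta\le1$, define
$$
w_i(x)=(x_i-x_{(3)})_+,\qquad
H_\eta(x)=\frac{R\sum_iw_i(x)v_i}{\max\{\|w(x)\|_1,\eta\}},
$$
with $H_0(x)=0$ when $w(x)=0$.

Let $X$ have independent standard exponential coordinates. The indices of its two largest coordinates form a uniform pair. Given that pair and $X_{(3)}$, the two excesses over $X_{(3)}$ are independent standard exponentials. The ratio of either excess to their sum is uniform on $[0,1]$. Therefore
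$$
H_0(X)\stackrel{\rm law}{=}Y,\qquad\mathbb P\big(\|w(X)\|_1<\eta\big)\le\eta^2/2 .
$$

**Step 2: a Lipschitz modification.** The map $w$ is continuous and piecewise linear. On each ordering cone it has at most two nonzero coordinates, each a difference of two coordinates of $x$. Hence
$$
\|w(x)-w(x')\|_1\le2\sqrt2\,|x-x'|.
$$
For $\eta>0$, the map $w\mapsto w/\max\{\|w\|_1,\eta\}$ is $(2/\eta)$-Lipschitz in $\ell_1$. Thus $\operatorname{Lip}(H_\eta)\le4\sqrt2R/\eta$.

The function $\psi(z)=-\log(1-\Phi(z))$ maps $\gamma_1$ to the standard exponential law. Gaussian tail bounds give $0\le\psi'(z)\le1+z_+$ and $\psi(z)\ge z_+^2/2$. So $\min\{\psi,k\}$ is $(1+\sqrt{2k})$-Lipschitz. Consequently, the map
$$
F_\eta(z,g)=H_\eta\big((\min\{\psi(z_i),k\})_{i\le N}\big)+g,\qquad(z,g)\in\mathbb R^N\times\mathbb R^k,
$$
has Lipschitz constant at most $C_2k/\eta$ for an absolute constant $C_2\ge1$. For $L\ge C_2k$, choose $\eta=C_2k/L$.

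**Step 3: the error.** Couple $F_\eta$ with the exact sampler $H_0((\psi(z_i))_i)+g$ by using the same Gaussian inputs. Their outputs differ with probability at most
$$
\eta^2/2+Ne^{-k}\le2\eta^2,
$$
where we used $L\le e^{k/2000}$. They always differ by at most $2R$.

Apply $F_\eta$ to independent inputs in each block, and use the identity on the remaining $d-nk$ coordinates. The resulting map is $L$-Lipschitz. Its law $q$ satisfies
$$
\mathrm{TV}(q,\mu_{d,k})\le2n\eta^2\le\frac{C\,dk}{L^2},\qquad
W_2^2(q,\mu_{d,k})\le8nR^2\eta^2\le\frac{C\,dk^2}{L^2}.\qquad∎
$$

## Appendix C. Proof for Section 5

For $x\in\mathbb R^d$ and a continuous path $m$, let $\Psi(x,m)$ be the terminal value of the solution of
$$
x_t=x+\int_0^tb(u,x_u)\,du+m_t .
$$
Grönwall's inequality gives
$$
|\Psi(x,m)-\Psi(x',m')|\le e^\Lambda\big(|x-x'|+\|m-m'\|_\infty\big).
$$
We have $X_T=\Psi(X_0,\mathsf M)$, where $\mathsf M_t=\int_0^t\sigma(u)\,dB_u$.

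Choose an orthonormal basis $(e_j)$ of $L^2([0,T];\mathbb R^d)$. The variables $Z_j=\int_0^T\langle e_j,dB\rangle$ are independent standard Gaussians. For $z\in\mathbb R^D$, put
$$
m_t^D(z)=\sum_{j=1}^Dz_j\int_0^t\sigma(u)e_j(u)\,du .
$$
By Cauchy–Schwarz, $\|m^D(z)\|_\infty\le s|z|$. Hence $(x,z)\mapsto\Psi(x,m^D(z))$ is $e^\Lambda\sqrt{1+s^2}$-Lipschitz.

The path $m^D(Z_1,\dots,Z_D)$ is the conditional expectation of $\mathsf M$ given $Z_1,\dots,Z_D$. By martingale convergence in $C([0,T];\mathbb R^d)$, it converges uniformly to $\mathsf M$ almost surely. The generated laws therefore converge weakly to $\operatorname{Law}(X_T)$, which proves Proposition 5.1. ∎
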